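# The Censor–Elfving Algorithm for Linear Inequalities Without the Feasibility Assumption

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Censor and Elfving proved convergence of a Richardson-type method for solvable systems of linear inequalities, weighted by a positive definite matrix with nonnegative entries, and left the unsolvable case open. We prove one error estimate that covers both cases, for bounded steps that stay a fixed fraction below their upper limit. If such steps tend to zero and have a divergent sum, the iterates converge to a weighted least-squares solution. Suitable steps give the error $O(1/k)$, and this order cannot be improved in general. An asymptotic version of the estimate holds for the subgradient method with vanishing, nonsummable steps on any finite convex piecewise linear-quadratic function that has a minimizer.

## 1. INTRODUCTION

Censor and Elfving [6] adapted Richardson's least-squares iteration to a finite system of linear inequalities $Ax\le b$. Each step ignores the inequalities that are satisfied. It weights the other residuals by the corresponding principal submatrix of a fixed positive definite matrix $M$ with nonnegative entries. Their main theorem [6, Theorem 2] asserts convergence to a solution when one exists. They leave open what happens otherwise.

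Our first aim is to answer this question for every such $M$, assuming that the steps $\alpha_k$ are bounded and stay a fixed fraction below their upper limit. Let $\delta$ be the least $M$-norm of the vector of violations. We show that the iterates are bounded. If $\sum\alpha_k=\infty$, their distance from one particular least-squares solution is asymptotically at most $C\delta\limsup\alpha_k$, where $C$ depends neither on $b$ nor on the starting point. They therefore converge if, in addition, $\delta=0$ or $\alpha_k\to0$, however slowly. One explicit step rule, involving a Hoffman constant of $A$, converges linearly on solvable systems and with error $O(1/k)$ on the others. Examples show that the order $1/k$ is optimal, and that the condition $\alpha_k\to0$ cannot be dropped for any nondiagonal $M$.

Our second aim is to carry the argument over to the subgradient method on finite convex piecewise linear-quadratic functions that have a minimizer. Vanishing steps with a divergent sum again suffice for convergence to a point. This covers singular positive semidefinite $M$, although the constants may then depend on $b$.

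Earlier results on unsolvable systems, as far as we know, correspond to diagonal $M$. De Pierro and Iusem [9] proved that simultaneous projections with fixed weights converge to a weighted least-squares solution; see also Combettes [8]. Iusem and De Pierro [12] proved local convergence of an accelerated Cimmino method. Boundedness of products of relaxed projections, and of their averages, is treated by Meshulam [15], Bauschke and Tung [3], and Reem and Censor [17]. These results do not cover nondiagonal $M$. In that case the iteration map is in general discontinuous, since an arbitrarily small violation can produce a correction of fixed size.

What does apply is the theory of the subgradient method, because the underlying objective is convex and has quadratic growth. That theory gives convergence to a point for nonsummable steps with $\sum\alpha_k^2<\infty$ [1]; recent work on semialgebraic and definable functions treats steps of order $1/k$ [7, 14]. For the distance to the solution set it gives $O(\sqrt\alpha)$ with a constant step and $O(k^{-1/2})$ with decreasing steps [13, 16]. See [20] for matching lower bounds in the general class. In our setting we remove square summability and replace these orders by $O(\alpha)$ and $O(1/k)$, measured from a single point. No uniqueness or nondegeneracy of the minimizer is assumed. Errors of order $\alpha$ were known for sharp minima [13], which our objective need not have.

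The proof replaces the Euclidean distance by a function built from a hierarchy of scales on the subspaces determined by the rows of $A$. This is in the spirit of the boundedness theorems [4, 15] and of the sensitivity analysis of piecewise linear convex potentials by Sharifnassab, Tsitsiklis, and Golestani [19].

## 2. LEAST-SQUARES SOLUTIONS OF LINEAR INEQUALITIES

Let $A$ be a $p\times n$ matrix with nonzero rows $a_i^T$. We study the system

$$Ax\le b, \tag{1}$$

which may have no solution. Unless stated otherwise, $M=(m_{ij})$ is a symmetric positive definite $p\times p$ matrix with nonnegative entries. Its least eigenvalue is $\mu$, and $\|s\|_M=\langle Ms,s\rangle^{1/2}$. Norms without a subscript are Euclidean. We write $P_X$ for the orthogonal projection onto a closed convex set $X$.

Let $D(x)$ be the diagonal matrix whose $i$th diagonal entry is $1$ if $\langle a_i,x\rangle>b_i$ and $0$ otherwise. Put

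$$r(x)=Ax-b,\qquad s(x)=r(x)_+,\qquad d(x)=D(x)Ms(x),\qquad F(x)=\tfrac12\|s(x)\|_M^2 . \tag{2}$$

Since $0\le d(x)\le Ms(x)$ and $\langle d(x),r(x)\rangle=\|s(x)\|_M^2$, we have, for all $x$ and $x'$,

$$\langle A^Td(x),x'-x\rangle\le\langle Ms(x),s(x')-s(x)\rangle\le F(x')-F(x). \tag{3}$$

Thus $F$ is convex, and $A^Td(x)$ is a subgradient of $F$ at $x$.

The minimizers of $F$ are the *least-squares solutions* of (1); see [5] for the case $M=I$. Let $S$ be the set of these minimizers, and let $\delta=\inf_x\|s(x)\|_M$. If (1) is solvable, then $\delta=0$ and $S$ is its solution set.

By Hoffman's theorem [11] there is a constant $H$, depending only on $A$, such that

$$\operatorname{dist}\bigl(x,\{z\mid Az\le b'\}\bigr)\le H\|(Ax-b')_+\| \tag{4}$$

for every $x$ and every $b'$ for which the set is nonempty.

LEMMA 1. *There is a vector $s^*\ge0$ with $\|s^*\|_M=\delta$ such that*

$$S=\{z\mid s(z)=s^*\}=\{z\mid r(z)\le s^*\}\ne\varnothing .$$

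*For every $x$,*

$$\operatorname{dist}(x,S)\le H\|s(x)-s^*\|,\qquad \|s(x)-s^*\|_M^2\le\|s(x)\|_M^2-\delta^2 . \tag{5}$$

*There is also a vector $d^*$ with $A^Td^*=0$ and $0\le d^*\le Ms^*$ such that, for every $z\in S$,*

$$s_i^*>0\ \Rightarrow\ d_i^*=(Ms^*)_i,\qquad r_i(z)<0\ \Rightarrow\ d_i^*=0. \tag{6}$$

*Proof.* Minimize $\frac12\|s\|_M^2$ over the pairs $(x,s)$ with $s\ge r(x)$ and $s\ge0$. The admissible vectors $s$ form a nonempty polyhedron, so there is a unique optimal $s^*$. Every $s(x)$ is admissible. Hence $\langle Ms^*,s(x)-s^*\rangle\ge0$, and $\|s(x)\|_M\ge\|s^*\|_M$ with equality only if $s(x)=s^*$.

If $r(z)\le s^*$, then $0\le s(z)\le s^*$. The entries of $M$ are nonnegative, so $\|s(z)\|_M\le\|s^*\|_M$ and therefore $s(z)=s^*$. This proves the description of $S$ and the second inequality in (5). The first follows from (4), because $(r(x)-s^*)_+=(s(x)-s^*)_+$.

Let $d^*\ge0$ and $\nu\ge0$ be Lagrange multipliers for the two groups of constraints. They satisfy $A^Td^*=0$, $Ms^*=d^*+\nu$ and $\langle\nu,s^*\rangle=0$. Moreover $\langle d^*,s^*-r(z)\rangle=0$ for one $z\in S$, and hence for all, since $A^Td^*=0$. This gives (6). ■

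## 3. THE ALGORITHM AND ITS ERROR ESTIMATE

The following is Algorithm 2 of [6], with a modified range for the steps.

ALGORITHM 1. Fix $0<\varepsilon\le1$ and take any $x^0\in\mathbb R^n$. With $s^k=s(x^k)$ and $g^k=A^Td(x^k)$, put

$$x^{k+1}=x^k-\alpha_kg^k, \tag{7}$$

where $\alpha_k>0$ and

$$\alpha_k\|g^k\|^2\le(2-\varepsilon)\|s^k\|_M^2 . \tag{8}$$

If some iterate solves (1), the sequence is constant from there on.

Let $\rho_k$ be the spectral radius of $A^TD(x^k)MD(x^k)A$. Then $\|g^k\|^2\le\rho_k\|s^k\|_M^2$ by [6, (22)]. So (8) holds whenever $\alpha_k\le(2-\varepsilon)/\rho_k$. Such steps are uniformly bounded while $s^k\ne0$, because $\rho_k$ then takes finitely many positive values. Condition (8) also admits relaxed projections onto the half space $\{x\mid\langle d(x^k),Ax-b\rangle\le0\}$, as in surrogate constraint methods [21].

The range stated in [6] is $0<\alpha_k<2/\rho_k$. Some restriction near both ends of that interval is needed even for solvable systems, as we show in Section 5.

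From now on we write

$$t_k=\sum_{j<k}\alpha_j,\qquad \Delta_k=\operatorname{dist}(x^k,S).$$

THEOREM 1. *Let $c=\varepsilon\mu/(8H^2)$. There is a constant $C$, depending only on $A$, $M$ and $\varepsilon$, with the following property. Let $b$ be arbitrary, and let $\{x^k\}$ be generated by Algorithm 1, with bounded steps if $\delta>0$. Then there is a point $x^*\in S$ such that*

$$\|x^k-x^*\|\le2e^{-c(t_k-t_m)}\Delta_m+C\,\delta\sup_{j\ge m}\alpha_j\qquad\text{for all }0\le m\le k. \tag{9}$$

*The last term is read as zero if $\delta=0$. In particular, $\{x^k\}$ is bounded.*

For $\delta=0$, (9) gives the convergence established in [6], with the rate that is a standard consequence of (4); compare [2]. The new content is the case $\delta>0$. The constant $C$ in our proof grows exponentially with the rank of $A$, and we do not claim that this dependence is optimal.

COROLLARY 1. *Under the assumptions of Theorem 1, let $\sum\alpha_k=\infty$.*

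(i) *We have $\limsup\|x^k-x^*\|\le C\delta\limsup\alpha_k$. In particular, $x^k\to x^*$ if (1) is solvable or if $\alpha_k\to0$.*

(ii) *If $0<\beta\le1$, $\alpha_k=O(k^{-\beta})$ and $\liminf k\alpha_k>\beta/c$, then $\|x^k-x^*\|=O(k^{-\beta})$.*

The next rule can be used without knowing whether (1) is solvable.

COROLLARY 2. *Let $0<\beta\le1$ and $\theta>0$, with $\theta>8H^2/\mu$ if $\beta=1$. In (7), stop if $s^k=0$, and otherwise take*

$$\alpha_k=\min\left\{\frac1{\rho_k},\ \frac{\theta\,\|s^0\|_M}{(k+1)^\beta\,\|s^k\|_M}\right\}.$$

*If (1) is solvable, the iterates reach a solution or converge to one at a linear rate. If it is not, they converge to a least-squares solution with error $O(k^{-\beta})$.*

The Cimmino-like algorithm of [6] corresponds to a diagonal $M$. By [6, Lemma 2], Theorem 1 applies to it once its reflection factor $2$ is replaced by factors in $(0,2-\varepsilon]$. We do not treat the factor $2$ itself.

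## 4. CONVERGENCE

The proof in [6] rests on Fejér monotonicity, which can fail when $\delta>0$. The usual substitute allows an error of order $\alpha_k^2$ at each step and adds these errors up. We use a notion in which they do not accumulate.

DEFINITION 1. Let a nonempty closed convex set $S$, a number $c>0$ and steps $\alpha_k>0$ be given. A sequence $\{x^k\}_{k\ge m}$ is *Fejér-monotone with tolerance* $\eta>0$ if there is a function $V$ with

$$\|e\|^2\le V(e)\le\|e\|^2+\eta^2\qquad(e\in\mathbb R^n)$$

such that, for all $z\in S$ and $k\ge m$,

$$V(x^k-z)-V(x^{k+1}-z)\ge\begin{cases}2c\alpha_k\Delta_k^2&\text{if }\Delta_k\ge\eta,\\ 0&\text{otherwise.}\end{cases} \tag{10}$$

THEOREM 2. *Let $\eta_m\ge0$ be real numbers. Suppose that, for every $m$ and every $\eta>\eta_m$, the tail $\{x^k\}_{k\ge m}$ is Fejér-monotone with tolerance $\eta$. Then there is a point $x^*\in S$ such that*

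$$\|x^k-x^*\|\le2e^{-c(t_k-t_m)}\Delta_m+4\eta_m\qquad\text{for all }m\le k .$$

*Proof.* Fix $m$, a number $\eta>\eta_m$, and the corresponding $V$. For $k\ge m$ put

$$W_k=\inf_{z\in S}V(x^k-z),\qquad E_k=(W_k-2\eta^2)_+ .$$

Both sequences are nonincreasing. We have $\Delta_k^2\le W_k\le\Delta_k^2+\eta^2$, and so $E_k\le\Delta_k^2$. If $E_k>0$, then $\Delta_k>\eta$, and (10) gives $W_{k+1}-2\eta^2\le(1-2c\alpha_k)E_k$. Thus $E_{k+1}\le e^{-2c\alpha_k}E_k$ in all cases. Using $\Delta_k^2\le E_k+2\eta^2$ and letting $\eta\downarrow\eta_m$, we obtain

$$\Delta_k\le e^{-c(t_k-t_m)}\Delta_m+\sqrt2\,\eta_m . \tag{11}$$

The monotonicity of $V(x^k-z)$ likewise gives

$$\|x^l-z\|^2\le\|x^k-z\|^2+\eta_m^2\qquad(z\in S,\ m\le k\le l). \tag{12}$$

So the sequence is bounded. Choose a cluster point $\hat x$ and put $x^*=P_S\hat x$. For $z=P_Sx^k$, the nonexpansiveness of $P_S$ and (12) yield

$$\|x^*-z\|\le\|\hat x-z\|\le\Delta_k+\eta_m .$$

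Hence $\|x^k-x^*\|\le2\Delta_k+\eta_m$, and (11) completes the proof. ■

We now construct $V$. At each point it has a subgradient whose inner product with each of finitely many prescribed vectors is either zero or large.

LEMMA 2. *Let $N\subset\mathbb R^n$ be finite and let $\Lambda>0$. There is a constant $C_1\ge1$ such that, for every $\sigma>0$, there is a function $V$ satisfying $\|e\|^2\le V(e)\le\|e\|^2+C_1^2\sigma^2$ and having the following property. For every $e'\in\mathbb R^n$ there are $\tau\in[\sigma,C_1\sigma]$ and $y\in\mathbb R^n$ such that*

(a) *$\|y-e'\|\le\tau$ and $V(e')\le\|e'\|^2+\tau^2$;*

(b) *$V(e)-V(e')\ge2\langle y,e-e'\rangle$ for all $e$;*

(c) *for each $a\in N$, either $\langle a,y\rangle=0$ or $|\langle a,y\rangle|\ge\Lambda\tau$.*

*Proof.* Let $\mathcal X$ be the family of orthogonal complements of subsets of $N$. It includes $\mathbb R^n$. Let $\gamma>0$ be a lower bound for the nonzero numbers among $\|P_Xa\|$, where $X\in\mathcal X$ and $a\in N$. Put

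$$K=(1+\Lambda^2/\gamma^2)^{1/2},\qquad C_1=K^{\dim\operatorname{span}N},\qquad \tau_X=\sigma K^{\operatorname{codim}X},$$

$$V(e)=\max_{X\in\mathcal X}\bigl(\|P_Xe\|^2+\tau_X^2\bigr).$$

The bounds on $V$ are immediate. Let $X$ attain the maximum at $e'$, and set $y=P_Xe'$ and $\tau=\tau_X$. Then

$$\|y\|^2+\tau^2=V(e')\ge\|e'\|^2=\|y\|^2+\|e'-y\|^2,$$

which gives (a). For (b), note that $V(e)-V(e')\ge\|P_Xe\|^2-\|y\|^2\ge2\langle y,e-e'\rangle$.

Suppose that $a\in N$ and $\langle a,y\rangle\ne0$. Then $P_Xa\neq0$, and $X'=X\cap a^\perp$ is a member of $\mathcal X$ with $\tau_{X'}=K\tau$. Also

$$\|P_{X'}e'\|^2=\|y\|^2-\frac{\langle a,y\rangle^2}{\|P_Xa\|^2}.$$

Since $X$ attains the maximum, $\langle a,y\rangle^2\ge\gamma^2(K^2-1)\tau^2=\Lambda^2\tau^2$. ■

Property (c) is useful because the monotonicity of $d$ can be expressed coordinate by coordinate.

LEMMA 3. *For $x\in\mathbb R^n$ and $z\in S$ put*

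$$w=A(x-z),\qquad u=s(x)-s^*,\qquad v=d(x)-d^* .$$

*Then, for every $i$,*

$$|u_i|\le|w_i|,\qquad w_iv_i\ge u_i(Mu)_i, \tag{13}$$

*and*

$$|w_i|>|u_i|\ \Rightarrow\ w_iv_i\ge0 . \tag{14}$$

*Proof.* We have $w_i=r_i(x)-r_i(z)$ and $u_i=r_i(x)_+-r_i(z)_+$. Hence $|u_i|\le|w_i|$, and

$$w_i-u_i=(-r_i(z))_+-(-r_i(x))_+ .$$

If this number is positive, then $r_i(z)<0$, and $v_i=d_i(x)\ge0$ by (6). If it is negative, then $r_i(x)<0$, and $v_i=-d_i^*\le0$. Thus $(w_i-u_i)v_i\ge0$, which implies (14).

Next write

$$v_i-(Mu)_i=\bigl[d_i(x)-(Ms(x))_i\bigr]+\bigl[(Ms^*)_i-d_i^*\bigr].$$

The first bracket is nonpositive. It vanishes when $s_i(x)>0$, and so when $u_i>0$. The second is nonnegative. It vanishes when $s_i^*>0$, and so when $u_i<0$. Therefore $u_iv_i\ge u_i(Mu)_i$. Adding $(w_i-u_i)v_i\ge0$ gives (13). ■

PROPOSITION 1. *Let $c=\varepsilon\mu/(8H^2)$. There is a constant $C_2$, depending only on $A$, $M$ and $\varepsilon$, such that a tail $\{x^k\}_{k\ge m}$ generated by Algorithm 1 is Fejér-monotone with tolerance $C_2\sigma$ for every $\sigma>\delta\sup_{j\ge m}\alpha_j$.*

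*Proof.* Divide $A$ and $b$ by $\|A\|$, divide $M$ by $\|M\|$, and multiply the steps by $\|A\|^2\|M\|$. The constant $H$ becomes $H\|A\|$. The iterates, the set $S$, condition (8) and the products $c\alpha_k$ do not change. The products $\delta\alpha_k$ are multiplied by $\|A\|\|M\|^{1/2}$. We may therefore assume that $\|A\|=\|M\|=1$. Then $\mu\le1$, $\|Mu\|\le\|u\|_M$ for all $u$, and $\|g^k\|\le\|s^k\|_M$.

Apply Lemma 2 with

$$N=\{a_1,\dots,a_p\},\qquad \Lambda=3(B+1)/\sqrt\mu,\qquad\text{where } B=8/\varepsilon .$$

Fix $k\ge m$ and $z\in S$, and write $\alpha,g,s$ for $\alpha_k,g^k,s^k$. Put $e=x^k-z$ and $e'=x^{k+1}-z$. Let $y$ and $\tau$ be given by Lemma 2 at $e'$, and let $u,v,w$ be given by Lemma 3 at $x^k$. Then $e-e'=\alpha g$, $g=A^Tv$ and $\tau\ge\alpha\delta$. Set $\omega=(B+1)\tau$. We claim that

$$V(e)-V(e')\ge\begin{cases}\dfrac\varepsilon4\,\alpha\|u\|_M^2&\text{if }\|u\|_M\ge2\omega,\\[1mm] 0&\text{otherwise.}\end{cases} \tag{15}$$

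*Case* 1: $\alpha\|g\|\ge B\tau$. Here $\|s\|_M\ge\|g\|\ge B\delta$. Summing the second inequality in (13) over $i$ gives

$$\langle g,e\rangle=\langle v,w\rangle\ge\|u\|_M^2\ge(\|s\|_M-\delta)^2\ge\Bigl(1-\frac\varepsilon4\Bigr)\|s\|_M^2 .$$

By (8),

$$\|e\|^2-\|e'\|^2=2\alpha\langle g,e\rangle-\alpha^2\|g\|^2\ge\frac\varepsilon2\,\alpha\|s\|_M^2,\qquad \tau^2\le\frac{\alpha^2\|g\|^2}{B^2}\le\frac\varepsilon4\,\alpha\|s\|_M^2 .$$

Lemma 2(a) and (5) now give

$$V(e)-V(e')\ge\|e\|^2-\|e'\|^2-\tau^2\ge\frac\varepsilon4\,\alpha\|s\|_M^2\ge\frac\varepsilon4\,\alpha\|u\|_M^2 .$$

*Case* 2: $\alpha\|g\|<B\tau$. Here $\|y-e\|\le\omega$, so $\tilde w=Ay$ satisfies $\|\tilde w-w\|\le\omega$. By Lemma 2(b),

$$V(e)-V(e')\ge2\alpha\langle\tilde w,v\rangle . \tag{16}$$

By Lemma 2(c), each $\tilde w_i$ is zero or has modulus at least $3\omega/\sqrt\mu$. In the latter event $w_i$ has the same sign as $\tilde w_i$, and $|w_i|\ge2\omega/\sqrt\mu$. We can therefore write $\tilde w_i=\kappa_iw_i$ with $\kappa_i\ge0$, taking $\kappa_i=0$ when $\tilde w_i=0$.

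Suppose first that $\|u\|_M<2\omega$. Then $|u_i|<2\omega/\sqrt\mu\le|w_i|$ whenever $\kappa_i>0$. By (14),

$$\langle\tilde w,v\rangle=\sum_i\kappa_iw_iv_i\ge0 .$$

Suppose next that $\|u\|_M\ge2\omega$. The first inequality in (13) gives $|(\kappa_i-1)u_i|\le|\tilde w_i-w_i|$. The second then gives

$$\langle\tilde w,v\rangle\ge\sum_i\kappa_iu_i(Mu)_i\ge\|u\|_M^2-\|\tilde w-w\|\,\|Mu\|\ge\|u\|_M^2-\omega\|u\|_M\ge\tfrac12\|u\|_M^2 .$$

With (16), this proves (15).

Finally, put $C_2=C_1\max\{1,\,2(B+1)H/\sqrt\mu\}$. By (5), $\|u\|_M\ge\sqrt\mu\,\Delta_k/H$. Hence $\frac\varepsilon4\|u\|_M^2\ge2c\Delta_k^2$, and $\Delta_k\ge C_2\sigma$ implies $\|u\|_M\ge2\omega$. So (15) implies (10) with $\eta=C_2\sigma$. ■

*Proof of Theorem* 1. Apply Proposition 1 and Theorem 2 with $\eta_m=C_2\delta\sup_{j\ge m}\alpha_j$, and take $C=4C_2$. ■

*Proof of Corollary* 1. For (i), let first $k$ and then $m$ tend to infinity in (9).

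For (ii), choose $\theta$ with $\beta/c<\theta<\liminf k\alpha_k$. For large $m$ and $k\ge m$ we have $t_k-t_m\ge\theta\log(k/m)$. By (9), the numbers $Y_k=k^\beta\|x^k-x^*\|$ then satisfy

$$Y_k\le2(m/k)^{c\theta-\beta}Y_m+C'(k/m)^\beta$$

for some constant $C'$. Choose an integer $R\ge2$ with $R^{c\theta-\beta}\ge4$, and take $m=\lfloor k/R\rfloor$. Then $Y_k\le\frac12Y_{\lfloor k/R\rfloor}+2RC'$ for all large $k$. By induction, $\{Y_k\}$ is bounded. ■

*Proof of Corollary* 2. Assume that the process does not stop. Theorem 1 applies with $\varepsilon=1$. Hence $\{s^k\}$ is bounded, and consequently $\sum\alpha_k=\infty$.

If $\delta>0$, then $\|s^k\|_M\ge\delta$ gives $\alpha_k=O(k^{-\beta})$. So $x^k\to x^*$ and $\|s^k\|_M\to\delta\le\|s^0\|_M$. Thus $\liminf k^\beta\alpha_k\ge\theta$, and Corollary 1(ii) applies.

If $\delta=0$, then $s^k\to0$ by Corollary 1(i). It follows that $k\alpha_k\to\infty$, and so $t_k/\log k\to\infty$. Now (9) gives $\|s^k\|_M=o(1/k)$. Hence $\alpha_k=1/\rho_k$ for all large $k$. These steps are bounded away from zero, and (9) gives a linear rate. ■

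## 5. SHARPNESS OF THE ESTIMATE

We first show that the last term of (9) has the correct order in the step size for every nondiagonal $M$.

PROPOSITION 2. *If $M$ is not diagonal, there is a system (1) in one unknown on which every run of (7) satisfies $|x^{k+1}-x^k|\ge\gamma_0\alpha_k$, with a fixed $\gamma_0>0$. Consequently, for every point $\bar x$ and every $m$,*

$$\sup_{k\ge m}|x^k-\bar x|\ge\frac{\gamma_0}{2}\sup_{k\ge m}\alpha_k ,$$

*and the iterates can converge only if $\alpha_k\to0$.*

*Proof.* Renumber so that $\sum_{i\ge2}m_{i1}>0$, and put $a=2m_{11}/\sum_{i\ge2}m_{i1}$. Take the inequality $-x\le-1$, followed by $p-1$ copies of $ax\le0$. Let $g(x)=A^Td(x)$. For $x\le0$ we have $g(x)=-m_{11}(1-x)\le-m_{11}$, whereas

$$\lim_{x\downarrow0}g(x)=-m_{11}+a\sum_{i\ge2}m_{i1}=m_{11}.$$

By (3), $g$ is nondecreasing. So $|g|\ge m_{11}$ everywhere, and we may take $\gamma_0=m_{11}$. ■

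Next, no admissible choice of steps, adaptive or not, improves the order $1/k$ in general.

PROPOSITION 3. *For the unknown $x=(\xi,\zeta)$, consider*

$$-\xi\le-1,\qquad4\xi\le0,\qquad\tfrac12\zeta\le0,\qquad M=\begin{pmatrix}2&1&0\\1&2&0\\0&0&1\end{pmatrix}.$$

*Every run of Algorithm 1 with $\zeta_0=1$ has $\Delta_k>1/k$ for infinitely many $k$.*

*Proof.* Let $\varphi(\xi)$ be the contribution of the first two inequalities to $\|s(x)\|_M^2$. Let $g_1(\xi)$ be the first component of $A^Td(x)$. On the intervals $\xi\le0$, $0<\xi<1$ and $\xi\ge1$, the pair $(\varphi,g_1)$ equals, respectively,

$$\bigl(2(1-\xi)^2,\,-2(1-\xi)\bigr),\qquad(2+4\xi+26\xi^2,\ 2+26\xi),\qquad(32\xi^2,\ 32\xi).$$

Thus $S=\{\xi=0,\ \zeta\le0\}$, $|g_1|\ge2$ and $\varphi\le g_1^2/2$.

If $0<\zeta_k\le1$, then $\|s^k\|_M^2\le\varphi(\xi_k)+\frac14\le\|g^k\|^2$, so (8) forces $\alpha_k\le2$. In that case

$$\zeta_{k+1}=(1-\alpha_k/4)\zeta_k\in[e^{-\alpha_k/2}\zeta_k,\ \zeta_k].$$

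By induction, $\Delta_k\ge\zeta_k\ge e^{-t_k/2}$ for all $k$.

Suppose that $\Delta_k\le1/k$ for all large $k$. Then $2\alpha_k\le|\xi_{k+1}-\xi_k|\le2/k$ for those $k$, so $t_k\le\log k+O(1)$. Hence $\Delta_k$ is at least a positive multiple of $k^{-1/2}$, a contradiction. ■

Two further examples concern the assumptions of Theorem 1.

*The signs of the entries of $M$.* Let $M$ be positive definite with $m_{12}<0$. For small $t>0$, the numbers $a_1=-(m_{12}+tm_{22})$ and $a_2=m_{11}+tm_{12}$ are positive. The system consisting of $a_1x\le-1$, $a_2x\le-t$ and $p-2$ copies of $x\le1$ is solvable. Yet $A^Td(0)=a_1a_2-a_2a_1=0$, so the algorithm never leaves the nonsolution $x=0$.

*The range of the steps.* Take $M=I$ and the system $x\le0$, $-x\le0$. Then $x^{k+1}=(1-\alpha_k)x^k$, and $\rho_k=1$ while $x^k\ne0$. For $x^0\ne0$, neither $\alpha_k=2^{-k-1}$ nor $\alpha_k=2-2^{-k-1}$ gives convergence to the solution. For the unsolvable system $x\le-1$, $-x\le-1$, with $|x^0|>1$ and $1<\alpha_k<2$, we get

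$$|x^{k+1}|=|x^k|+2-(2-\alpha_k)(|x^k|+1).$$

This sequence is unbounded whenever $\alpha_k\to2$.

## 6. THE ALGORITHM AS A SPECIAL CASE OF THE SUBGRADIENT METHOD

In this section $F:\mathbb R^n\to\mathbb R$ is any convex *piecewise linear-quadratic* function. This means that $\mathbb R^n$ is a finite union of polyhedra, called cells, on each of which $F$ agrees with a polynomial of degree at most two.

The cells with nonempty interior already cover $\mathbb R^n$, and we discard the others. The polynomial $q_\Pi$ of a cell $\Pi$ is then convex. The subdifferential of a finite convex function is the convex hull of its limiting gradients [18, Theorem 25.6], so

$$\partial F(x)=\operatorname{conv}\{\nabla q_\Pi(x)\mid x\in\Pi\}. \tag{17}$$

We assume that the set $S$ of minimizers is nonempty, and put $f=F-\min F$.

THEOREM 3. *There are constants $c,C>0$, depending only on $F$, with the following property. Let $x^{k+1}=x^k-\alpha_kg^k$, where $g^k\in\partial F(x^k)$, $\alpha_k>0$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Then $\{x^k\}$ converges to a point $x^*\in S$, and there is an index $k_0$ such that*

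$$\|x^k-x^*\|\le2e^{-c(t_k-t_m)}\Delta_m+C\sup_{j\ge m}\alpha_j\qquad(k_0\le m\le k). \tag{18}$$

*Corollary 1(ii) holds with this $c$.*

*Proof.* We use Lemmas A1 and A2 of the Appendix. Let $G$ be the constant of Lemma A1. Take one constant $\Gamma\ge1$ that serves in Lemma A2 for all cells meeting $S$.

We first show that $\Delta_k\to0$. Put $f_k=f(x^k)$. Once $G\alpha_k\le1$, the subgradient inequality and Lemma A1 give

$$\Delta_{k+1}^2\le\Delta_k^2-2\alpha_kf_k+G\alpha_k^2(1+f_k)\le\Delta_k^2-\alpha_k(f_k-G\alpha_k).$$

Fix $R>0$. By Lemmas A1 and A2(a), $f$ has a positive lower bound $\phi$ on the points at distance at least $R$ from $S$. For large $k$, therefore, $\Delta_k\ge R$ implies $\Delta_{k+1}^2\le\Delta_k^2-\alpha_k\phi/2$, while $\Delta_k<R$ implies $\Delta_{k+1}^2\le2R^2$. Since $\sum\alpha_k=\infty$, eventually $\Delta_k^2\le2R^2$. Thus $\Delta_k\to0$.

From $f_k^2\le\|g^k\|^2\Delta_k^2\le G(1+f_k)\Delta_k^2$ we also get $f_k\to0$. By the same two lemmas, there is $k_0$ such that the following hold for $k\ge k_0$. We have $\|g^k\|\le B$, where $B=\sqrt{2G}$. Every cell $\Pi$ containing $x^k$ meets $S$, and $\operatorname{dist}(x^k,\Pi\cap S)\le1/\Gamma$.

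Now let $m\ge k_0$ and $\sigma>\sup_{j\ge m}\alpha_j$. Apply Lemma 2 to the union $N$ of the sets $N_\Pi$ of Lemma A2, with $\Lambda=(2\Gamma^2+2)(B+1)$. Fix $k\ge m$ and $z\in S$. Put $e=x^k-z$ and $e'=x^{k+1}-z$, and take $y$ and $\tau$ at $e'$. With $\omega=(B+1)\tau$ we have $\|y-e\|\le\omega$.

Let $\Pi$ be a cell containing $x^k$. Put $\bar x=P_{\Pi\cap S}\,x^k$ and $\ell=\|x^k-\bar x\|$, so that $\ell\ge\Delta_k$. Write $\nabla q_\Pi(x^k)=\lambda a^0+h$ as in Lemma A2(c).

*Case* 1: $\ell<2\Gamma^2\omega$. For $a\in N_\Pi$, Lemma A2(b) gives

$$\langle a,y\rangle\ge\langle a,\bar x-z\rangle-\ell-\omega>-\Lambda\tau .$$

So $\langle a,y\rangle\ge0$ by Lemma 2(c). It follows that $\langle\nabla q_\Pi(x^k),y\rangle\ge0$.

*Case* 2: $\ell\ge2\Gamma^2\omega$. By Lemma A2(b), $\langle a^0,e\rangle\ge0$. Hence $\langle a^0,y\rangle\ge-\omega$, and Lemma 2(c) gives $\langle a^0,y\rangle\ge0$. Since also $\langle h,\bar x-z\rangle\ge0$,

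$$\langle\nabla q_\Pi(x^k),y\rangle\ge\langle h,y\rangle\ge\langle h,x^k-\bar x\rangle-\omega\|h\|\ge\frac{\ell^2}\Gamma-\Gamma\ell\omega\ge\frac{\Delta_k^2}{2\Gamma}.$$

By (17) and Lemma 2(b), $V(e)-V(e')\ge2\alpha_k\langle g^k,y\rangle\ge0$. Put $\eta=2\Gamma^2(B+1)C_1\sigma$. If $\Delta_k\ge\eta$, every cell containing $x^k$ falls under Case 2, and so $V(e)-V(e')\ge\alpha_k\Delta_k^2/\Gamma$.

This is (10) with $c=1/(2\Gamma)$. Theorem 2, applied from the index $k_0$ on, gives (18). Convergence and the rates follow as in Corollary 1. ■

Inequality (3) remains true when $M$ is only positive semidefinite with nonnegative entries. The function $F$ in (2) is then convex and piecewise linear-quadratic. It has a minimizer by the theorem of Frank and Wolfe quoted below. Theorem 3 thus shows that (7), with vanishing nonsummable steps, converges to a minimizer of $F$ for these matrices too.

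## APPENDIX

We prove the two lemmas used in Section 6, in the notation of that section.

LEMMA A1. *There is a constant $G>0$ such that $\|g\|^2\le G(1+f(x))$ for all $x$ and all $g\in\partial F(x)$. On each cell that does not meet $S$, the function $f$ has a positive lower bound.*

*Proof.* A quadratic polynomial that is bounded below on a nonempty polyhedron attains its minimum there (Frank and Wolfe [10]). This gives the second assertion.

Let $x_0$ minimize $q=q_\Pi$ on $\Pi$. Let $Q$ be the Hessian of $q$, and put $g_0=\nabla q(x_0)$. For $x\in\Pi$,

$$f(x)=f(x_0)+L(x)+\tfrac12\|Q^{1/2}(x-x_0)\|^2,\qquad L(x)=\langle g_0,x-x_0\rangle\ge0 . \tag{19}$$

Hence $\|\nabla q(x)-g_0\|^2\le2\|Q\|f(x)$. The first assertion follows from (17). ■

LEMMA A2. *Let the cell $\Pi$ meet $S$. There are a finite set $N_\Pi$ of vectors of norm at most one, a member $a^0$ of $N_\Pi$, and a constant $\Gamma\ge1$ with the following properties. For $x\in\Pi$, $\bar x=P_{\Pi\cap S}\,x$ and $\ell=\|x-\bar x\|$:*

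(a) *$\ell\le\Gamma\bigl(f(x)+f(x)^{1/2}\bigr)$.*

(b) *$\langle a^0,x-\bar x\rangle\ge0$, and $\langle a,\bar x-z\rangle\ge0$ for all $a\in N_\Pi$ and $z\in S$.*

(c) *If $\ell\le1/\Gamma$, then $\nabla q_\Pi(x)=\lambda a^0+h$, where $\lambda\ge0$ and $h$ is a nonnegative combination of members of $N_\Pi$ with*

$$\|h\|\le\Gamma\ell,\qquad\langle h,x-\bar x\rangle\ge\ell^2/\Gamma .$$

*Proof.* Choose $x_0$ in the relative interior of $\Pi\cap S$, and use the notation of (19). Then

$$\Pi\cap S=\{x\in\Pi\mid L(x)=0,\ Q^{1/2}(x-x_0)=0\}. \tag{20}$$

Hoffman's theorem gives a constant $\Gamma_0\ge1$ such that

$$\ell\le\Gamma_0\bigl(L(x)+\|Q^{1/2}(x-x_0)\|\bigr)\qquad(x\in\Pi). \tag{21}$$

Together with (19), this proves (a). From (20) we also obtain

$$\langle\nabla q_\Pi(x'),z'-z''\rangle=0\qquad(x'\in\mathbb R^n,\ z',z''\in\Pi\cap S). \tag{22}$$

These statements hold for every cell that meets $S$. In particular, $S$ is a convex finite union of polyhedra, and hence a polyhedron.

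We claim that, if $x_0+w\in\Pi$, then for all sufficiently small $\theta\ge0$

$$\langle\nabla q(x_0+\theta w),z-x_0\rangle\le0\qquad\text{for all }z\in S. \tag{23}$$

The cone generated by $S-x_0$ is finitely generated, so it suffices to treat one point $z\ne x_0$. The left side of (23) is affine in $\theta$. It is nonpositive at $\theta=0$, because $g_0\in\partial F(x_0)$ and $F(z)=F(x_0)$. It is therefore enough to find one $\theta\in(0,1]$ at which it is nonpositive.

On the segment $(x_0,z]$ choose finitely many distinct points, more than there are cells. The cells are closed, so for small $\theta\in(0,1]$ and each chosen point $z'$, every cell containing $z'+\theta w$ also contains $z'$. Two of the translated points, $z'+\theta w$ and $z''+\theta w$, lie in a common cell $\Pi'$. Then $z',z''\in\Pi'\cap S$. By (22) for $\Pi'$, the subgradient $g'=\nabla q_{\Pi'}(z'+\theta w)$ is orthogonal to $z'-z''$, and hence to $z'-x_0$. Monotonicity of $\partial F$ gives

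$$\langle g'-\nabla q(x_0+\theta w),\,z'-x_0\rangle\ge0 .$$

This proves (23).

The cone $T$ generated by $\Pi-x_0$ has finitely many generators $w_1,\dots,w_J$. Scale them so that $x_0+w_j\in\Pi$ and (23) holds for each $w_j$ with $\theta=1$. Put $g_j=g_0+Qw_j$ for $1\le j\le J$. Let $N_\Pi$ consist of $g_0,\dots,g_J$, multiplied by a common positive number that makes their norms at most one. Let $a^0$ be the multiple of $g_0$. Then (b) follows from (22), (23) and $\langle g_0,x-\bar x\rangle=L(x)\ge0$.

Since $x_0$ lies in the relative interior of $\Pi\cap S$, we have $x_0-\bar x\in T$, and so $x-\bar x\in T$. By Carathéodory's theorem, $x-\bar x$ is a nonnegative combination of linearly independent generators. There are finitely many such families, so for some constant $\Gamma_1$ we can write

$$x-\bar x=\sum_{j=1}^J\lambda_jw_j,\qquad\lambda_j\ge0,\qquad\bar\lambda=\sum_{j=1}^J\lambda_j\le\Gamma_1\ell .$$

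Put

$$h=\ell g_0+\sum_{j=1}^J\lambda_jg_j=(\ell+\bar\lambda)g_0+Q(x-\bar x).$$

By (20), $\nabla q(x)=g_0+Q(x-\bar x)=(1-\ell-\bar\lambda)g_0+h$. The coefficient $1-\ell-\bar\lambda$ is nonnegative if $(1+\Gamma_1)\ell\le1$. Moreover,

$$\|h\|\le\bigl((1+\Gamma_1)\|g_0\|+\|Q\|\bigr)\ell,\qquad\langle h,x-\bar x\rangle\ge\ell L(x)+\|Q^{1/2}(x-x_0)\|^2 .$$

By (21), one of $L(x)$ and $\|Q^{1/2}(x-x_0)\|$ is at least $\ell/(2\Gamma_0)$. Hence $\langle h,x-\bar x\rangle\ge\ell^2/(4\Gamma_0^2)$, and (c) holds for every sufficiently large $\Gamma$. ■
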